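# Minimax Estimation of a Normal Mean Vector from Linear Summaries of the Wishart Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-variate normal vector $X$ ($p\ge3$) has mean $\theta$ and completely unknown covariance matrix $\Sigma$, and $\theta$ is to be estimated under a given positive definite quadratic loss. Of an independent Wishart $(\Sigma,n)$ matrix $W$, $n\ge2$, only $d$ linear statistics $\operatorname{tr}(A_iW)$ are reported. It is shown that $X$ is admissible whenever $d\le5$, and also when just the diagonal or tridiagonal part of $W$ is reported. Six suitable statistics make it inadmissible for large $n$. When the $A_i$ span a quadratic subspace containing $I$, $X$ is admissible if some nonnegative definite matrix of rank at most two has the same summary as $I$, and is inadmissible for large $n$ otherwise. Finally, for squared error loss and large $n$, no minimax estimator saves more than the fraction $7(d/p)^{1/2}$ of the risk uniformly over $|\theta|^2\le9p$ and $\Sigma$ near $I$. For $p\ge4$, about $5p/2$ statistics give a minimax estimator which nearly attains the usual James–Stein risk bound there.

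*Key words and phrases.* Minimax, admissibility, normal mean, unknown covariance matrix, Wishart, quadratic subspace, low rank completion.

## 1. Introduction

Let $X$ be $N_p(\theta,\Sigma)$, $p\ge3$, where nothing is known about $\Sigma$ except that it is positive definite. Let $W$ be an independent Wishart matrix with parameter $\Sigma$ and $n\ge2$ degrees of freedom. The loss in estimating $\theta$ is

$$L(\delta,\theta,\Sigma)=(\delta-\theta)^tQ(\delta-\theta)/\operatorname{tr}(Q\Sigma),$$

with $Q$ known and positive definite, and $R(\delta,\theta,\Sigma)$ denotes the risk. The estimator $\delta^0=X$ is minimax with constant risk 1, so an estimator is minimax exactly when its risk never exceeds 1.

Berger, Bock, Brown, Casella and Gleser (1977) improved upon $\delta^0$ in this problem, using $W^{-1}$ and the smallest characteristic root of $QW$. Larger classes of minimax estimators were found by Gleser (1979, 1986) and Berger and Haff (1983). Chételat and Wells (2012) treated singular $W$ under invariant loss. In all of this work the whole of $W$ is available.

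Estimators which use only a little of $W$ have been justified under restrictions on $\Sigma$. Berger and Bock (1976) used the sample variances, assuming $\Sigma$ to be diagonal. The estimator of Wang, Tong, Cao and Miao (2014) involves just two linear functions of $W$, and was studied asymptotically with the roots of $\Sigma$ bounded away from zero and infinity.

This paper asks how much of $W$ is needed when $\Sigma$ is left unrestricted. The question, which does not appear to have been considered, arises whenever an estimate is reported with only part of its estimated covariance matrix.

Let $\mathcal A$ be a linear space of symmetric $p\times p$ matrices, of dimension $d\ge1$. Let $\pi$ be the orthogonal projection onto $\mathcal A$ for the inner product $\operatorname{tr}(AB)$. Observing $\operatorname{tr}(AW)$ for $A\in\mathcal A$ is equivalent to observing

$$S=\pi(W)/n .$$

From now on an *estimator* is a measurable function of $(X,S)$, and admissibility refers to this class. The notation $A\ge B$ means that $A-B$ is nonnegative definite.

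**Theorem 1.** (a) *Suppose that*

$$\text{for each positive definite }\Sigma\text{ there is }B\ge0\text{ with }\operatorname{rank}B\le2\text{ and }\pi(B)=\pi(\Sigma).\tag{1.1}$$

*Then, for every $Q$ and every $n\ge2$, each minimax estimator equals $\delta^0$ almost surely. In particular $\delta^0$ is admissible.*

(b) *Condition (1.1) holds if $d\le5$. If $d=6$ and $\mathcal A$ is spanned by nonnegative definite matrices, it holds unless $S$ is equivalent to $TWT^t$ for a $3\times p$ matrix $T$ of rank 3. In that exceptional case $\delta^0$ is inadmissible for all large $n$.*

A converse to (a) holds for the summaries that arise from symmetry. Call $\mathcal A$ *quadratic* if $I\in\mathcal A$ and $A^2\in\mathcal A$ whenever $A\in\mathcal A$ (see Seely (1971) and Jensen (1988)). This covers every summary obtained by averaging $OWO^t$ over a compact group of orthogonal matrices $O$. For such $\mathcal A$ put

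$$\kappa=\max_{y\in\mathbb R^p}\operatorname{rank}\pi(yy^t).$$

Writing $\operatorname{ch}_{\min}$ and $\operatorname{ch}_{\max}$ for the extreme characteristic roots, consider the estimator of Berger et al. (1977) with $S$ as the estimate of $\Sigma$:

$$\delta^c=\left(I-\frac{c\,\alpha\,Q^{-1}S^{-1}}{X^tS^{-1}X}\right)X,\qquad\alpha=\operatorname{ch}_{\min}(QS).\tag{1.2}$$

It is not assumed that $\Sigma\in\mathcal A$, so $S$ is in general inconsistent for $\Sigma$. Let $a$ and $b$ be the smallest and largest roots of $V/n$, where $V$ is a $p\times p$ Wishart $(I,n)$ matrix, and for $n\ge3p$ define

$$c_{n,p,\kappa}=\frac{2p\,E(a^2/b)-4\kappa\,E(b^2/a)}{E(b^2)} .$$

The letter $K$ will denote absolute constants, not always the same.

**Theorem 2.** *Let $\mathcal A$ be quadratic.*

(a) *If $\pi(B)=I$ for some $B\ge0$ of rank at most 2, then $\delta^0$ is admissible for every $Q$ and every $n\ge2$. Otherwise it is inadmissible for every $Q$ and every $n\ge Kp^3$.*

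(b) *Let $\kappa<p/2$ and $n\ge3p$. For $0<c<c_{n,p,\kappa}$, the estimator $\delta^c$ has risk less than 1 everywhere. Moreover*

$$|c_{n,p,\kappa}-2(p-2\kappa)|\le Kp\,(p/n)^{1/2}.$$

*If $Q=I$ and $c>2(p-2\kappa)$, then $\delta^c$ fails to be minimax for all large $n$.*

Table 1 gives examples. Whenever the condition in the last column fails, $\delta^0$ is admissible for every $n\ge2$.

**Table 1.** *Some summaries of $W$*

| What is reported | $d$ | $\kappa$ | $\delta^0$ inadmissible for large $n$ |
|---|---|---|---|
| Diagonal | $p$ | $p$ | never |
| Tridiagonal part | $2p-1$ | not quadratic | never |
| Sums along the diagonals | $p$ | not quadratic | never |
| Diagonal blocks of sizes $p_1,\dots,p_q$ | $\sum p_j(p_j+1)/2$ | $q$ | iff some $p_j\ge3$ |
| Row covariance pooled over columns, $X$ being an $m\times k$ array | $m(m+1)/2$ | $k\min(m,k)$ | iff $m>2k$ |
| Hermitian covariance, $X$ being a complex $m$-vector | $m^2$ | $2$ | iff $m\ge3$ |

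Although six statistics can give some improvement, a substantial one requires many more.

**Theorem 3.** *Let $Q=I$.*

(a) *Let $\mathcal A$ be any space of dimension $d$, and let $\mathcal N$ be any neighborhood of $I$. For $n\ge n_1(\mathcal A,\mathcal N)$, every minimax estimator satisfies*

$$R(\delta,\theta,\Sigma)\ge1-7(d/p)^{1/2}$$

*at some point with $|\theta|^2\le9p$ and $\Sigma\in\mathcal N$.*

(b) *For $p\ge4$ there is a quadratic $\mathcal A$ with $d\le(5p+21)/2$ for which $\delta^{p-2}$ is minimax for all large $n$. Given $\varepsilon>0$, there is a neighborhood $\mathcal N$ of $I$ such that, for all large $n$,*

$$R(\delta^{p-2},\theta,\Sigma)\le1-(1-\varepsilon)\frac{(p-2)^2}{p(p+|\theta|^2)}\qquad\text{for all }\theta\text{ and all }\Sigma\in\mathcal N .$$

With $\varepsilon=0$ the last expression is the usual bound on the risk of the James–Stein (1961) estimator when $\Sigma=I$ is known. For large $p$ it guarantees a saving of about one tenth on the ball in (a). Thus, in large samples, the number of linear statistics needed to save a small fixed fraction of the risk on this ball has exact order $p$, out of the $p(p+1)/2$ contained in $W$.

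## 2. Admissibility of $\delta^0$

Write $\delta=X-g(X,S)$, $Z=X-\theta$ and $|v|_Q^2=v^tQv$. Define the saving

$$D(\theta,\Sigma)=\operatorname{tr}(Q\Sigma)[1-R(\delta,\theta,\Sigma)]=E_{\theta,\Sigma}\big[|Z|_Q^2-|Z-g|_Q^2\big].$$

Two facts will be used both here and in Section 4. The first is a form of the admissibility argument of Blyth (1951) and Brown (1971).

**Lemma 1.** *Let $\delta$ be minimax. If $\psi$ and its weak gradient are square integrable on $\mathbb R^p$, then for every $\Sigma$*

$$\int\psi(\theta)^2E_{\theta,\Sigma}|g|_Q^2\,d\theta\le16\int|\Sigma\nabla\psi|_Q^2\,d\theta .\tag{2.1}$$

*Proof.* Minimaxity gives $E|g|_Q^2\le4\operatorname{tr}(Q\Sigma)$ and $E|g|_Q^2\le2E(Z^tQg)$. The first bound permits $\mu(\theta)=E_{\theta,\Sigma}\,g$ to be differentiated under the integral sign, and then $E(Z^tQg)=\operatorname{tr}(Q\mu'(\theta)\Sigma)$.

Let $J$ be the left side of (2.1). For smooth $\psi$ of compact support, integration by parts and the Schwarz inequality yield

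$$J\le-4\int\psi\,\mu^tQ\Sigma\nabla\psi\,d\theta\le4J^{1/2}\Big(\int|\Sigma\nabla\psi|_Q^2\,d\theta\Big)^{1/2}.$$

This proves (2.1) for such $\psi$. The general case follows by approximation, since $E|g|_Q^2$ is bounded in $\theta$. ∎

**Lemma 2.** *Let $\Phi(m,u)$ be a continuously differentiable $\mathcal A$-valued function of two Euclidean variables, whose derivative in $m$ is onto at $(m_0,u_0)$. Let $m$ have a continuous density $w$, supported in a sufficiently small ball about $m_0$, with $w(m_0)>0$. Then for $u$ near $u_0$ the variable $\Phi(m,u)$ has a density $q(s,u)$ on $\mathcal A$. This density is jointly continuous, and is positive at $(\Phi(m_0,u_0),u_0)$.*

*Proof.* Choose a linear map $\Lambda$ so that $m\mapsto(\Phi(m,u_0),\Lambda m)$ has invertible derivative at $m_0$. Then $(m,u)\mapsto(\Phi(m,u),\Lambda m,u)$ is a diffeomorphism near $(m_0,u_0)$. By change of variables, $(\Phi(m,u),\Lambda m)$ has a jointly continuous density. Its support is bounded uniformly for $u$ near $u_0$, and it is positive at the image of $(m_0,u_0)$. Now integrate out $\Lambda m$. ∎

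**Proof of Theorem 1(a).** Let $\delta$ be minimax, fix $r>0$, and set

$$\varphi(s)=\int_{|x|\le r}|g(x,s)|_Q^2\,dx .$$

Let $B\ge0$ have rank at most 2, and put $\Sigma_\varepsilon=B+\varepsilon^2I$ for $0<\varepsilon\le1$. With $r'=r+[2\operatorname{tr}(B+I)]^{1/2}$, Markov's inequality gives $P(|Z|\le r'-r)\ge\frac12$. The substitution $x=\theta+Z$ and the independence of $Z$ and $S$ therefore give

$$\int_{|\theta|\le r'}E_{\theta,\Sigma_\varepsilon}|g|_Q^2\,d\theta\ge\tfrac12E_{\Sigma_\varepsilon}\varphi(S).$$

Hence, for any $\psi$ as in Lemma 1 which equals 1 on $\{|\theta|\le r'\}$,

$$E_{\Sigma_\varepsilon}\varphi(S)\le32\int|\Sigma_\varepsilon\nabla\psi|_Q^2\,d\theta .\tag{2.2}$$

In particular, the left side is bounded when $B$ ranges over a bounded set.

Split $\theta=(\theta_1,\theta_2)$, where $\theta_1$ lies in a plane containing the range of $B$ and $\theta_2$ is orthogonal to that plane. Take $\psi=\psi_1(\theta_1)\psi_2(\theta_2)$. Here $\psi_2$ is a fixed smooth cutoff equal to 1 for $|\theta_2|\le r'$, and

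$$\psi_1(\theta_1)=\min\{1,\,[1-k^{-1}\log(|\theta_1|/r')]_+\}.$$

As $\varepsilon\to0$, the right side of (2.2) tends to $32\int\psi_2^2|B\nabla\psi_1|_Q^2\,d\theta$. This is $O(1/k)$, because $\theta_1$ is two-dimensional. Since $k$ is arbitrary,

$$\lim_{\varepsilon\to0}E_{B+\varepsilon^2I}\,\varphi(S)=0 .\tag{2.3}$$

Singular covariance matrices are outside the model and $\varphi$ is only measurable, so (2.3) must be averaged over $B$ before it can be used.

Let $\Omega$ be the image under $\pi$ of the positive definite matrices. It is an open convex cone in $\mathcal A$. By (1.1) it lies in the range of $f(M)=\pi(MM^t)/n$, where $M$ is $p\times2$. By Sard's theorem, almost every $s_0\in\Omega$ equals $f(M_0)$ for some $M_0$ at which the derivative of $f$ is onto. Fix such $s_0$ and $M_0$.

When $\Sigma=MM^t+\varepsilon^2I$, one may write $W=YY^t$ with $Y=M\xi+\varepsilon\zeta$, where $\xi$ ($2\times n$) and $\zeta$ ($p\times n$) have independent standard normal entries. Thus $S=\Phi(M,u)$, where $u=(\xi,\varepsilon\zeta)$ and $\Phi$ is a polynomial. At $u_0=((I_2,0),0)$ one has $\Phi(\cdot,u_0)=f$.

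Lemma 2 now supplies a density $w$, a constant $\beta>0$, a ball $G$ about $s_0$ and an open neighborhood $\mathcal U$ of $u_0$ such that

$$\int w(M)\,E_{MM^t+\varepsilon^2I}\,\varphi(S)\,dM\ \ge\ \beta\,P\{(\xi,\varepsilon\zeta)\in\mathcal U\}\int_G\varphi(s)\,ds .$$

As $\varepsilon\to0$, the left side tends to zero by (2.3) and dominated convergence. The lower limit of the probability is at least $P\{(\xi,0)\in\mathcal U\}>0$. So $\varphi=0$ almost everywhere on $G$. Countably many such balls cover almost all of $\Omega$, and hence $\varphi=0$ almost everywhere on $\Omega$.

The polynomial map $Y\mapsto\pi(YY^t)$ has surjective derivative at $(M_0,0)$, and therefore at almost every $Y$. Consequently $S$ has a density for every $\Sigma$. Also $S$ lies in the closure of $\Omega$, whose boundary is a null set. Thus $\varphi(S)=0$ almost surely. Since $r$ was arbitrary, $g(X,S)=0$ almost surely. ∎

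**Proof of Theorem 1(b).** Two known results are needed. Suppose that a system of $d$ independent linear equations in a symmetric $k\times k$ matrix has a nonnegative definite solution.

1. There is such a solution whose rank $j$ satisfies $j(j+1)/2\le d$ (Barvinok (1995), Pataki (1998)).
2. If $d=6$, $k\ge4$, and the set of nonnegative definite solutions is bounded, then there is one of rank at most 2 (Barvinok (2001)).

The first gives (1.1) for $d\le5$.

Now let $A_1,\dots,A_6\ge0$ be a basis of $\mathcal A$. Let the rows of the $k\times p$ matrix $T$ be an orthonormal basis of the range of $\sum A_i$. Then $A_i=T^tA_i^*T$, where the $A_i^*$ are linearly independent and have a positive definite sum. Necessarily $k\ge3$.

If $k\ge4$, apply the second result to the equations $\operatorname{tr}(A_i^*B^*)=\operatorname{tr}(A_i^*T\Sigma T^t)$. Their nonnegative definite solutions form a bounded set, because $\sum A_i^*$ is positive definite. Then $B=T^tB^*T$ satisfies (1.1).

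If $k=3$, the $A_i^*$ span all symmetric $3\times3$ matrices, so $S$ is equivalent to $TWT^t$. For this case recall the reduction in Comment 3 of Berger et al. (1977). Let $T$ be any matrix of full row rank, put $Q^*=(TQ^{-1}T^t)^{-1}$, and let $TX-g^*$ be an estimator of $T\theta$. Then $g=Q^{-1}T^tQ^*g^*$ satisfies

$$2Z^tQg-|g|_Q^2=2(TZ)^tQ^*g^*-|g^*|_{Q^*}^2 .\tag{2.4}$$

So an improvement upon $TX$ under $Q^*$ gives an improvement upon $X$ under $Q$. For large $n$ such an improvement is known from the papers cited in Section 1. It is also given by Theorem 2(b) with $p=3$ and $\kappa=1$. ∎

The first three rows of Table 1 follow from Theorem 1(a). For the tridiagonal part, and hence for the diagonal, choose vectors $v_1,\dots,v_p$ in the plane successively so that $|v_i|^2=\Sigma_{ii}$ and $v_i^tv_{i+1}=\Sigma_{i,i+1}$. Their Gram matrix serves as $B$.

For the sums along diagonals, note that $\sum_{j,k}\Sigma_{jk}e^{i(j-k)\omega}$ is an even nonnegative trigonometric polynomial. By the Fejér–Riesz theorem it equals $|\sum_jy_je^{ij\omega}|^2$ for some $y\in\mathbb R^p$, and one may take $B=yy^t$.

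## 3. Minimaxity of $\delta^c$

In this section $\mathcal A$ is quadratic. If $A,B\in\mathcal A$, polarization shows that $A\circ B=(AB+BA)/2$ is in $\mathcal A$. Hence so is $ABA=2A\circ(A\circ B)-A^2\circ B$. Every polynomial in $A$ also lies in $\mathcal A$. This includes the spectral projections of $A$ and, for $A\ge0$, its square root and the Moore–Penrose inverse of that root.

For symmetric $B$ and $A\in\mathcal A$,

$$\pi(ABA)=A\pi(B)A,\qquad\operatorname{tr}\pi(B)=\operatorname{tr}B,\qquad B\ge0\ \Rightarrow\ \pi(B)\ge0 .\tag{3.1}$$

The two identities follow by taking inner products with members of $\mathcal A$. For the implication, let $P\in\mathcal A$ be the spectral projection for the negative roots of $\pi(B)$. Then $\operatorname{tr}(P\pi(B))=\operatorname{tr}(PB)\ge0$, so $P=0$.

Put $\bar\Sigma=\pi(\Sigma)$, which is positive definite by (3.1), and let $\lambda=\operatorname{ch}_{\max}(\bar\Sigma^{-1}\Sigma)$. Then

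$$\lambda\le\kappa\qquad\text{for every }\Sigma .\tag{3.2}$$

Indeed, by (3.1) it may be assumed that $\bar\Sigma=I$. Choose $y$ with $|y|^2=\lambda$ and $yy^t\le\Sigma$. Then $0\le\pi(yy^t)\le I$, so the trace $\lambda$ of this matrix is at most its rank.

Call an orthogonal projection $P$ *cyclic* if $P=\pi(yy^t)$ for some $y$. In that case $|y|^2=\operatorname{rank}P$. Also $Py=y$, since $y^t(I-P)y=\operatorname{tr}[(I-P)P]=0$. A cyclic projection of rank $\kappa$ exists. To obtain it, take $y$ attaining $\kappa$ and replace it by $Ay$, where $A$ is the Moore–Penrose inverse of $\pi(yy^t)^{1/2}$.

**Proof of Theorem 2(b).** First the moments of $a$ and $b$ are estimated. Let $n\ge3p$ and $\eta=(p/n)^{1/2}$. For $u\ge0$, both $a^{1/2}$ and $b^{1/2}$ lie within $\eta+u$ of 1, except with probability at most $2e^{-nu^2/2}$ (Davidson and Szarek (2001), Theorem II.13). Hence $a-1$ and $b-1$ have $L^4$ norms at most $K\eta$.

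Also, for $u\ge1$,

$$P\{a^{-1/2}\ge enu/(n-p+1)\}\le u^{-(n-p+1)}$$

(Halko, Martinsson and Tropp (2011), Proposition 10.4), so that $E(a^{-2})\le K$. Since $|b^2/a-1|=|b^2-a|/a$ and $|a^2/b-1|\le|a^2-b|/a$, the Schwarz inequality gives

$$E|a^2/b-1|+E|b^2/a-1|+E|b^2-1|\le K\eta .\tag{3.3}$$

Together with $E(b^2)\ge(Eb)^2\ge1$, this proves the stated estimate of $c_{n,p,\kappa}$.

Now put $F=X^tS^{-1}X$. Stein's integration by parts, applied conditionally on $S$ as in Berger et al. (1977), shows that the saving of $\delta^c$ is

$$D=E\left[\frac{c\alpha}{F}\left\{2\operatorname{tr}(\Sigma S^{-1})-\frac{4X^tS^{-1}\Sigma S^{-1}X}{F}-\frac{c\alpha X^tS^{-1}Q^{-1}S^{-1}X}{F}\right\}\right].\tag{3.4}$$

The matrix $S$ need not be Wishart, but it can be compared with one. Write $W=\Sigma^{1/2}V\Sigma^{1/2}$. Then $a\Sigma\le W/n\le b\Sigma$, and since $\pi$ preserves order,

$$a\bar\Sigma\le S\le b\bar\Sigma .\tag{3.5}$$

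Let $\alpha_0=\operatorname{ch}_{\min}(Q\bar\Sigma)$ and $F_0=X^t\bar\Sigma^{-1}X$. Because $\bar\Sigma^{-1}\in\mathcal A$, one has $\operatorname{tr}(\Sigma\bar\Sigma^{-1})=p$. From (3.5) and the definition of $\alpha$,

$$\frac{a^2\alpha_0}{F_0}\le\frac\alpha F\le\frac{b^2\alpha_0}{F_0},\qquad\frac pb\le\operatorname{tr}(\Sigma S^{-1})\le\frac pa,\qquad\Sigma\le\frac\lambda aS,\qquad\alpha Q^{-1}\le S .$$

The absolute values of the three terms in (3.4) therefore have sum at most

$$c\,\alpha_0\,b^2\,[(2p+4\lambda)/a+c]/F_0 .\tag{3.6}$$

This is integrable, which justifies (3.4). The same inequalities and the independence of $X$ and $V$ give

$$D\ \ge\ c\,\alpha_0\,E(1/F_0)\,\big\{2pE(a^2/b)-4\lambda E(b^2/a)-cE(b^2)\big\}.\tag{3.7}$$

By (3.2), the right side is positive when $0<c<c_{n,p,\kappa}$.

Finally let $Q=I$ and $c>2(p-2\kappa)$. Take a cyclic $P=\pi(yy^t)$ of rank $\kappa$, and let

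$$\Sigma=(1-\varepsilon)(yy^t+I-P)+\varepsilon I .$$

Then $\bar\Sigma=I$, and $e=y/|y|$ is a characteristic vector of $\Sigma$ with root $\lambda=(1-\varepsilon)\kappa+\varepsilon$. Choose $\varepsilon>0$ so small that $c>2p-4\lambda$.

Put $\theta=re$. The integrand in (3.4) is homogeneous of degree $-2$ in $X$, and $r^2/|X|^2$ is bounded in $L^{5/4}$ because $p\ge3$. In view of (3.6), $r^2D$ converges as $r\to\infty$ to the expectation of the integrand at $X=e$. As $n\to\infty$, $S\to I$ in probability. By (3.3) and (3.6), that expectation then tends to $c(2p-4\lambda-c)<0$. So for every large $n$ the saving is negative at some $\theta$. ∎

**Proof of Theorem 2(a).** If $\pi(B)=I$, then $\pi(\bar\Sigma^{1/2}B\bar\Sigma^{1/2})=\pi(\Sigma)$ by (3.1). The first assertion therefore follows from Theorem 1.

For the second, $\mathcal A$ is split into blocks. This is the standard Peirce decomposition of a Jordan algebra (Faraut and Korányi (1994), Chapter IV), and the part needed is derived here.

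Let $P$ be cyclic of rank $\kappa$. Split both $P$ and $I-P$ into minimal nonzero projections belonging to $\mathcal A$, obtaining $I=P_1+\dots+P_l$. For $A\in\mathcal A$ the matrix $P_iAP_i$ is a multiple of $P_i$, since otherwise one of its spectral projections would split $P_i$.

Write $i\sim j$ if $P_iAP_j\ne0$ for some $A\in\mathcal A$. Suppose that $i\ne j$ and $N=P_iAP_j\ne0$. Then

$$N+N^t=(P_i+P_j)A(P_i+P_j)-P_iAP_i-P_jAP_j\in\mathcal A .$$

Squaring shows that $NN^t$ and $N^tN$ are multiples of $P_i$ and $P_j$. They have the same nonzero roots, so after rescaling $NN^t=P_i$ and $N^tN=P_j$. Thus

$$O=N+N^t+I-P_i-P_j$$

is a symmetric orthogonal matrix in $\mathcal A$. Conjugation by $O$ preserves $\mathcal A$, interchanges $P_i$ and $P_j$, and fixes the other projections. It follows that $\sim$ is an equivalence relation and that the projections in a class have equal rank. Also, any permutation of a class can be effected by a sequence of such conjugations.

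Let $J_\nu$ be the sum of the projections in the $\nu$th class, and let $p_\nu$ be its rank. Every $A\in\mathcal A$ equals $\sum J_\nu AJ_\nu$. So by (3.1),

$$\pi(yy^t)=\sum_\nu\pi(y_\nu y_\nu^t),\qquad y_\nu=J_\nu y,\tag{3.8}$$

and the $\nu$th term is supported on the range of $J_\nu$. Let $\kappa_\nu\ge1$ be the largest possible rank of that term. Then $\kappa=\sum\kappa_\nu$, and $PJ_\nu$ is cyclic of rank $\kappa_\nu$.

Any sum $P'$ of projections from the $\nu$th class with $\operatorname{rank}P'\le\kappa_\nu$ is cyclic. To see this, permute the class until the image of $PJ_\nu$ contains $P'$, and then multiply on both sides by $P'$. Each step preserves cyclicity, by (3.1).

If $p_\nu\le2\kappa_\nu$ for all $\nu$, then every $(I-P)J_\nu$ is cyclic, and by (3.8) so is $I-P$. This gives $I=\pi(yy^t+zz^t)$ for some $y$ and $z$.

Hence, if no $B\ge0$ of rank at most 2 has $\pi(B)=I$, then $p_\nu\ge2\kappa_\nu+1\ge3$ for some $\nu$. Let the rows of $T$ be an orthonormal basis of the range of this $J_\nu$. The space $T\mathcal AT^t$ is quadratic, and its value of $\kappa$ is $\kappa_\nu$. The corresponding summary of $TWT^t$ is $TST^t$, which is observed.

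By Theorem 2(b),

$$c_{n,p_\nu,\kappa_\nu}\ge2-Kp(p/n)^{1/2},$$

which is positive once $n/p^3$ exceeds an absolute constant. The estimator (1.2) for this block then improves upon $TX$ under $Q^*$, and (2.4) gives an improvement upon $\delta^0$. ∎

In the last three rows of Table 1 the matrix $\pi(yy^t)$ is as follows.

- For diagonal blocks, it is block diagonal with blocks $y_jy_j^t$.
- For the array, it is $(YY^t/k)\otimes I_k$, where $Y$ is $y$ arranged as an $m\times k$ matrix.
- In the Hermitian case, it is $(yy^t+Jyy^tJ^t)/2$, where $J$ is multiplication by $\sqrt{-1}$.

The values of $\kappa$, and the cases in which $I$ is a sum of two such matrices, can be read from these expressions.

## 4. Size of the improvement

Throughout this section $Q=I$.

**Proof of Theorem 3(a).** Assume $d<p/49$, since otherwise there is nothing to prove. The plan is to find a covariance matrix with the same summary as $I$ and with one dominant root. Minimaxity near that matrix forces $g$ to be small, and this conclusion is then transferred to matrices near $I$.

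There are a vector $y$ and an orthogonal projection $C$ of rank $d$ such that

$$Cy=0,\qquad|y|^2+\operatorname{rank}C=p,\qquad\pi(yy^t+C)=\pi(I).\tag{4.1}$$

They are found by a dimension count of the kind used by Beck and Fiala (1981). The pair $(0,I)$ satisfies (4.1). If a pair satisfies (4.1) and $\operatorname{rank}C>d$, then the range of $C$ contains a unit vector $u$ orthogonal to $\{Ay:A\in\mathcal A\}$. Replace $(y,C)$ by $(y+u,\,C-uu^t)$. This changes $yy^t+C$ by $yu^t+uy^t$, which is orthogonal to $\mathcal A$. So (4.1) still holds, and the rank of $C$ has fallen by one. Continue until the rank is $d$, and put

$$e=y/|y|,\qquad B=(p-d)ee^t+C .$$

Next a test function is chosen for Lemma 1. Write $\theta=ve+\theta_\perp$ with $\theta_\perp$ orthogonal to $e$. Let $f$ be the centered normal density on $e^\perp$ with covariance

$$(p/d)C+\tfrac1{12}(I-C-ee^t).$$

Set $h=2p^{1/2}$ and $\ell=2p^{3/2}/d$, and define

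$$\rho(\theta)=\frac{1_{\{|v|\le h\}}}{2h}f(\theta_\perp),\qquad\psi(\theta)=\Big[\frac{f(\theta_\perp)}{2h}\Big]^{1/2}\exp\{-(|v|-h)_+/\ell\}.$$

Then $\rho$ is a probability density and $\rho\le\psi^2$. Direct integration gives

$$\int(\partial\psi/\partial v)^2\,d\theta=\frac1{2h\ell},\qquad\int|C\nabla\psi|^2\,d\theta=\frac{d^2}{4p}\Big(1+\frac\ell{2h}\Big).$$

Therefore

$$16\int|B\nabla\psi|^2\,d\theta\le4d+4d^2/p<4.1\,d .\tag{4.2}$$

Choose $\varepsilon\in(0,1)$ so small that the strict bound $4.1d$ remains valid for $\Sigma_0=(1-\varepsilon)B+\varepsilon I$. Put $\Sigma_1=I$ and $\Gamma=B+\frac{13}{12}I$. Note that $\pi(\Sigma_0)=\pi(\Sigma_1)$.

Let $H$ be a random element of $\mathcal A$ with a continuous symmetric density $w$, positive at 0. Take the support of $w$ so small that, for all $H$ in it:

- $\Sigma_i+H$ and $\Gamma-\Sigma_i-H$ are positive definite for $i=0,1$;
- $I+H\in\mathcal N$ and $\operatorname{tr}(I+H)\ge0.99p$;
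- $16\int|(\Sigma_0+H)\nabla\psi|^2\,d\theta\le4.1d$.

Take it also so small that Lemma 2 applies at $(0,I)$ to both of the maps

$$\Phi_i(H,U)=\pi\big[(\Sigma_i+H)^{1/2}U(\Sigma_i+H)^{1/2}\big],\qquad U\text{ symmetric}.$$

This is possible because $\Phi_i(H,I)=\pi(I)+H$.

For $i=0,1$ define a prior distribution by

$$\Sigma=\Sigma_i+H,\qquad\theta=\omega+\zeta .$$

Here $\zeta$ is $N(0,\Gamma-\Sigma)$ given $H$, and $\omega$ has density $\rho$ and is independent of $(H,\zeta)$. Let $E_i$ denote expectation over both parameters and observations under the $i$th prior.

Given $H$ and $W$, the vector $\zeta+Z$ is $N(0,\Gamma)$. Thus $X=\omega+\zeta+Z$ is independent of $S$, and its distribution is the same for $i=0$ and $i=1$.

The distribution $\nu_i$ of $S$ is that of $\Phi_i(H,V/n)$, with $V$ independent of $H$. By Lemma 2 and Scheffé's theorem, the density of $\Phi_i(H,U)$ tends in $L^1$ to that of $\pi(I)+H$ as $U\to I$. Since $V/n\to I$ in probability, the total variation distance $\tau_n$ between $\nu_0$ and $\nu_1$ tends to zero. Nothing so far depends on the estimator.

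Now let $\delta=X-g$ be minimax. Apply Lemma 1, conditionally on $(H,\zeta)$, to $\psi(\cdot-\zeta)$. Since $\rho\le\psi^2$, this gives

$$E_0|g|^2\le4.1\,d .$$

Let $\gamma=\min(1,d\nu_0/d\nu_1)$, the derivative being that of the absolutely continuous part. Because of the product structure just noted,

$$E_1[\gamma(S)|g|^2]\le E_0|g|^2,\qquad E_1[1-\gamma(S)]=\tau_n .$$

The quantity $|Z|^2-|Z-g|^2$ is at most $2|Z||g|$, and it is also at most $|Z|^2$. Combine these two bounds with weights $\gamma(S)$ and $1-\gamma(S)$. As $E_1|Z|^2=p$, the Schwarz inequality yields

$$E_1D(\theta,\Sigma)\le2(4.1\,pd)^{1/2}+(\tau_nE_1|Z|^4)^{1/2}\le4.1\,(pd)^{1/2}\tag{4.3}$$

for all $n\ge n_1(\mathcal A,\mathcal N)$.

It remains to locate the prior. One has

$$E_1|\theta|^2=E|\omega|^2+\operatorname{tr}\Gamma-p\le\Big(\frac43+1+\frac1{12}\Big)p+\frac{13}{12}p=\frac72\,p ,$$

so the event $|\theta|^2\le9p$ has probability at least $11/18$. Since $D\ge0$ everywhere, (4.3) shows that $D\le\frac{18}{11}(4.1)(pd)^{1/2}$ at some point with $|\theta|^2\le9p$ and $\Sigma=I+H\in\mathcal N$. Dividing by $\operatorname{tr}\Sigma\ge0.99p$ gives $1-R<7(d/p)^{1/2}$ at that point. ∎

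**Proof of Theorem 3(b).** Write $p=4q+j$ with $0\le j\le3$. Let $\mathcal A$ consist of the block diagonal matrices with $q-1$ blocks of size 4 and one of size $4+j$. Then

$$d=(5p+4j+j^2)/2\le(5p+21)/2,\qquad\kappa=q\le p/4 .$$

Thus $p-2<2(p-2\kappa)$, and $\delta^{p-2}$ is minimax for large $n$ by Theorem 2(b).

In (3.7), Jensen's inequality gives $E(1/F_0)\ge1/(p+\theta^t\bar\Sigma^{-1}\theta)$. As $\Sigma\to I$, one has $\bar\Sigma\to I$, $\alpha_0\to1$, $\lambda\to1$ and $\operatorname{tr}\Sigma\to p$. If also $n\to\infty$, then by (3.3) the expression in braces in (3.7), with $c=p-2$, tends to $p-2$. The stated bound follows, uniformly in $\theta$. ∎

## 5. Comments

1. Assuming that the correlations vanish is quite different from not observing them. In the first case the sample variances lead to an improvement upon $\delta^0$ (Berger and Bock (1976)). In the second, by Theorem 1, they never do, however large $n$ is. Likewise, no estimator other than $\delta^0$ which uses $W$ only through $\operatorname{tr}(QW)$, or through the two statistics of Wang et al. (2014), is minimax over all $\Sigma$.

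2. The spaces $\mathcal A$ in the last two rows of Table 1 (with $k\ge2$ for the array) contain no matrix of rank one. The summary then does not include the sample variance of any linear combination of the coordinates. These improvements therefore cannot be obtained by applying earlier estimators to a subvector. The array is also economical: if $m=4k$, then $\kappa=p/4$, and Theorem 3(b) holds with $d=2p+p^{1/2}$.

3. By (3.2) and the example $yy^t+I-P$ of Section 3,
$$\kappa=\max\{\operatorname{ch}_{\max}(B):B\ge0,\ \pi(B)=I\}.$$
This is the real analogue of the Lovász number which Duan, Severini and Winter (2013) attach to a space of matrices. The requirement $\kappa<p/2$ is thus the familiar condition $\operatorname{tr}B>2\operatorname{ch}_{\max}(B)$ of Bock (1975) and Brown (1975), imposed on every covariance matrix having the same summary as $I$.

4. Linearity is essential when counting statistics, since a single measurable real function can encode all of $W$.

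5. Several points are not settled here. For a general space $\mathcal A$, it has not been shown that failure of (1.1) implies inadmissibility. For example, suppose that the diagonal of $W$ is reported together with the entries on the edges of a graph. The construction at the end of Section 2 gives admissibility for every forest, and a triangle gives inadmissibility for large $n$, but the cycle of length four remains open. The sample size $Kp^3$ in Theorem 2 is only sufficient; when $\kappa\le p/3$, part (b) already reduces it to $Kp$. Finally, Theorem 3(a) is proved only for large $n$, and neither the constant 7 nor the exponent $\frac12$ is claimed to be best possible.
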